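# Packet length limits for multi-horizon MPC via covering systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Packetized multi-horizon model predictive control (MPC) transmits only the first, finely sampled inputs of its plan. The rest of the horizon is predicted with inputs held over longer sampling times. We determine how short the packet can be under the following requirement: for every constrained controllable linear plant with at most $n$ states and every stabilizing local gain, some neighborhood of the origin stays feasible however the coarse part is extended. For a given coarse part, the least packet length is either $1$ or $n-1$. For $n\ge3$, length $1$ takes exactly $\min\{\lfloor\log_2 n\rfloor+1,\,6\}$ different coarse sampling times. The six times $2,3,4,6,8,12$ serve every order. With fewer times than required and packets shorter than $n-1$, the feasible set of some plant shrinks exponentially in the prediction time. If all coarse sampling times must be at least $s$, then a bounded number of them serves every order exactly when the integers can be covered by finitely many residue classes with distinct moduli, all at least $s$.

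## I. Introduction

A controller that reaches its plant through a wireless link must expect outages of unknown duration. Remote MPC prepares for them by sending a sequence of inputs, after which a local feedback law can keep the plant within its constraints [2], [3]. The packet then grows with the prediction horizon.

Mingoia, Pezzutto, Barbosa and Umsonst [1] separate these two lengths by using multi-horizon MPC (MH-MPC) [4]. Their horizon begins with $h_1$ steps at the base sampling time, and only these inputs are sent. A tail of coarser steps follows. A constraint at step $h_1$, in the spirit of [5], gives recursive feasibility for every choice of $h_1$ and of the tail. This suggests that very short packets can be combined with very long predictions. However, the guarantee applies only to initially feasible states, and each step added to the tail can remove some of them.

This work determines how far the packet can be shortened before the feasible set degenerates. We ask that a neighborhood of the origin remain feasible under all extensions of the tail, for all controllable plants with at most $n\ge3$ states and all stabilizing local gains. We prove the following.

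1. For each tail, either $h_1=1$ suffices or $h_1=n-1$ is necessary and sufficient (Theorem 1).
2. The least number of coarse sampling times that allows $h_1=1$ is $\min\{\lfloor\log_2n\rfloor+1,6\}$. If short sampling times are forbidden, the answer is governed by Erdős's minimum modulus problem (Theorem 2).
3. With at most five coarse sampling times, $h_1$ must grow linearly in $n$ whatever terminal constraint is used, provided that the state constraints are enforced at the grid points (Theorem 3).

The underlying mechanism is pathological sampling [7]. Controllability under nonuniform sampling is characterized for a given plant in [8], and a sampling scheme that preserves it for continuous-time plants is given in [9]. In discrete time, [10] uses zeros of linear recurrences to decide controllability of a given plant under data losses, and [11] studies recurrences with prescribed zeros. In MPC, [6] shows that invariant sets for held inputs are nested when one hold length divides another. Here a single integer grid with nondecreasing steps must serve all plants of a given order. To our knowledge, the resulting bounds and their link to covering systems are new.

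Section II states the problem, and Section III recalls recurrences and covering systems. Section IV finds the least packet length for a given tail. Section V counts the sampling times, and Section VI treats specific grids, including the one used in [1].

*Notation:* Time is measured in base sampling periods. The letter $n$ denotes plant order; the communication-rate parameter of [1] does not affect the feasible set and is not used. The shift operator is $(Ef)(t)=f(t+1)$, and $\operatorname{im}B$ is the column space of $B$. Stacked vectors are written $(y,z)$.

## II. Problem Definition

Consider the plant
$$x_{t+1}=Ax_t+Bu_t,\qquad x_t\in\mathcal X,\quad u_t\in\mathcal U,$$
with the local law $u=\bar u-K(x-\bar x)$. Here $(\bar x,\bar u)$ is a steady state, that is, $(A-I)\bar x+B\bar u=0$. The following is assumed throughout.

**Assumption 1.** The sets $\mathcal X$ and $\mathcal U$ are compact polytopes with the origin in their interiors. All eigenvalues of $A_K=A-BK$ lie in the open unit disc.

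A *grid* $H=[h_1,\dots,h_{\mathcal H}]$ consists of $h_i\ge0$ steps of length $i$, in order of increasing $i$. We take $\mathcal H\ge2$ and $h_1,h_{\mathcal H}\ge1$. The input is constant during each step. We call $h_1$ the *packet length*, and the indices $i\ge2$ with $h_i>0$ the *coarse sampling times*. The steps of length at least two form the *tail*. With time counted from the start of the tail, their end points are the *nodes*
$$\mathcal T(H)=\{0=t_0<t_1<\dots<t_L\},\qquad \tau(H)=t_L .$$

The controller of [1] is described by three sets.

- $\mathcal X_0^{(2)}(H)$ consists of the states $x_0$ for which some $\mathcal U$-valued input, constant on each $[t_l,t_{l+1})$, gives $x_t\in\mathcal X$ at all nodes.
- $\mathcal O(H)$ consists of the triples $(x,\bar x,\bar u)$ such that $(\bar x,\bar u)$ is a steady state and, for all $j\ge0$,
$$\bar x+A_K^j(x-\bar x)\in\mathcal X_0^{(2)}(H),\qquad \bar u-KA_K^j(x-\bar x)\in\mathcal U. \tag{1}$$
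- The *feasible set* $\mathcal F(H)$ consists of the states from which $h_1$ admissible unit steps lead to an $x$ with $(x,\bar x,\bar u)\in\mathcal O(H)$ for some $(\bar x,\bar u)$.

The guarantees of [1] assume an initial state in $\mathcal F(H)$, a set that does not depend on the cost or the network. In practice $\mathcal O(H)$ is replaced by an inner approximation that slightly restricts the steady states. Our negative results pass to subsets, and our positive results use only steady states near the origin, so this replacement changes nothing below.

An *extension* of $H$ is a grid $H'$ obtained by appending steps to $H$. It is a *prolongation* if all appended steps have length $\mathcal H$. Every extension satisfies $\mathcal F(H')\subseteq\mathcal F(H)$.

**Definition 1.** A grid $H$ is *$n$-extendable* if the following holds for every controllable plant with at most $n$ states and all $\mathcal X,\mathcal U,K$: some neighborhood of the origin is contained in $\mathcal F(H')$ for every extension $H'$ of $H$.

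The neighborhood may depend on the plant, the constraints and the gain. Uniform-horizon MPC meets the corresponding requirement automatically, since its feasible set grows with the horizon.

**Problem 1.** Characterize the $n$-extendable grids. Find the least number of coarse sampling times for which the packet length need not grow with $n$.

We say that $\mathcal F$ *collapses* along a family of extensions with unbounded $\tau(H')$ if there are a vector $\eta\ne0$ and constants $c>0$, $\mu\in(0,1)$ such that
$$|\eta^\top x|\le c\,\mu^{\tau(H')}\quad\text{for all }x\in\mathcal F(H')$$
and all $H'$ in the family. The volume of the feasible set then decays exponentially in the prediction time.

## III. Preliminaries

### A. Linear recurrences

A sequence $f:\mathbb Z\to\mathbb R$ has *order at most $d$* if $\chi(E)f=0$ for a real monic polynomial $\chi$ of degree $d$ with $\chi(0)\ne0$. Its order is the least such $d$. We use three standard facts.

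**(R1)** The sequences of finite order are the real sequences of the form $f(t)=\sum_{\lambda\in\Lambda}P_\lambda(t)\lambda^t$, with a finite set $\Lambda\subset\mathbb C\setminus\{0\}$ and nonzero polynomials $P_\lambda$. The representation is unique, and the order is $\sum_\lambda(1+\deg P_\lambda)$.

**(R2)** A sequence of order $d\ge1$ can be written as $f(t)=v^\top F^tb$. Here $F\in\mathbb R^{d\times d}$ is invertible with spectrum $\Lambda$, and $(F,b)$ is controllable.

**(R3)** If $f$ has order at most $n$, so does $l\mapsto f(a+ql)$. Hence, if $f$ vanishes at $n$ consecutive terms of $a+q\mathbb Z$, it vanishes on all of $a+q\mathbb Z$.

**Definition 2.** A set of integers is *$n$-determining* if no nonzero sequence of order at most $n$ vanishes on it.

### B. Covering systems

Let $q_1<\dots<q_k$ be the coarse sampling times of $H$. The end points of the steps of length $q_j$ are $h_{q_j}+1$ consecutive terms of a residue class $C_j=a_j+q_j\mathbb Z$. Successive sub-intervals share a node, so
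$$C_j\cap C_{j+1}\ne\emptyset\qquad(1\le j<k). \tag{2}$$

We call any list of classes with moduli $2\le q_1<\dots<q_k$ that satisfies (2) a *chain*. Conversely, every chain, translated so that $0\in C_1$, comes from a tail in which all $h_{q_j}$ are as large as desired. Indeed, the intersections in (2) are unbounded above.

A *covering system* is a finite family of residue classes whose union is $\mathbb Z$ [12]. Erdős asked whether a covering system with distinct moduli can have an arbitrarily large least modulus. We use two published results.

**(C1)** There is a covering system with distinct moduli whose least modulus is $40$ [13].

**(C2)** In every covering system with distinct moduli, the least modulus is at most $616000$ [15]. The first bound of this kind is due to Hough [14].

## IV. Packet length for a given tail

### A. Sufficient conditions

We first give two conditions under which the feasible set survives every extension.

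**Proposition 1.** Let the plant have at most $n$ states. Suppose that either

(a) $\mathcal T(H)$ is $n$-determining, or

(b) the plant is controllable and $h_1\ge n-1$.

Then some neighborhood of the origin lies in $\mathcal F(H')$ for every extension $H'$.

*Proof.* (a) Choose coordinates $x=(y,z)$ with $A=\operatorname{diag}(A_u,A_s)$, where $A_s$ carries the eigenvalues in the open unit disc. Split $B$ into $B_u,B_s$ accordingly. The matrix $A_u$ is invertible, of size $d\le n$. The plant is stabilizable by Assumption 1, so $(A_u,B_u)$ is controllable. The steady states of this part form the subspace
$$\mathcal S=\{y:(A_u-I)y\in\operatorname{im}B_u\}.$$

Put $\tau=\tau(H)$. Define matrices $G(t)$, $t\in\mathbb Z$, by
$$G(\tau)=0,\qquad G(t)-G(t+1)=A_u^{\tau-1-t}B_u .$$
The input $u_t=\sum_{t_l\le t}\Delta_l$, applied for $0\le t<\tau$, gives
$$y_\tau=A_u^\tau y_0+\sum_{l<L}G(t_l)\Delta_l .$$
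We claim that
$$\mathcal S+\sum_{l<L}\operatorname{im}G(t_l)=\mathbb R^d. \tag{3}$$

We have $(A_u-I)G(t)=(A_u^{\tau-t}-I)B_u$, because the two sides agree at $\tau$ and have the same increments. Let $\chi$ be the characteristic polynomial of $A_u^{-1}$. By the Cayley–Hamilton theorem,
$$(A_u-I)\,\chi(E)G(t)=-\chi(1)B_u .$$
Thus the columns of $\chi(E)G(t)$ lie in $\mathcal S$.

Let $\eta$ be orthogonal to the left side of (3). Each entry of $\eta^\top G$ is annihilated by $\chi(E)$ and vanishes on $\mathcal T(H)$, so it is the zero sequence. Taking increments gives $\eta^\top A_u^jB_u=0$ for all $j$. Hence $\eta=0$, which proves (3).

By (3), we can choose the $\Delta_l$ linearly in $y_0$ so that $y_\tau\in\mathcal S$. From time $\tau$ on, apply a constant input, also linear in $y_0$, that keeps $y$ at $y_\tau$. Since $A_s$ is stable,
$$\sup_{t\ge0}\big(\|x_t\|+\|u_t\|\big)\le c\|x_0\|$$
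for some constant $c$. This input is constant on each tail step of every extension. Hence one ball around the origin lies in all the sets $\mathcal X_0^{(2)}(H')$.

Finally, take $(\bar x,\bar u)=(0,0)$ and use $u=-Kx$ during the $h_1$ unit steps. For all initial states in a sufficiently small ball, these steps are admissible and (1) holds for every $H'$.

(b) Let $d\le n$ be the order of the plant, and now let $\mathcal S=\{x:(A-I)x\in\operatorname{im}B\}$. Write the characteristic polynomial of $A$ as $(\zeta-1)\psi(\zeta)+r$, with $\psi$ monic of degree $d-1$. Then $(A-I)\psi(A)B=-rB$, so $\operatorname{im}\psi(A)B\subseteq\mathcal S$. Therefore $\mathcal S+\sum_{j=0}^{d-2}\operatorname{im}A^jB$ contains $\operatorname{im}A^{d-1}B$, and by controllability it equals $\mathbb R^d$.

So every $x_0$ can be steered to a steady state $(\bar x,\bar u)$ in $d-1\le h_1$ steps and held there, with all inputs linear in $x_0$. For small $x_0$ this trajectory is admissible. The constant input $\bar u$ shows that $(\bar x,\bar x,\bar u)\in\mathcal O(H')$ for every $H'$. ∎

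### B. Collapse of the feasible set

We now turn a sequence that vanishes at the nodes into a plant. Let $f(t)=v^\top F^tb$ be a nonzero sequence of order $d$, as in (R2). For $\rho$ larger than the spectral radius of $F$, set
$$A_0=\rho F^{-1},\qquad w^\top=v^\top(A_0-I),\qquad g(t)=v^\top A_0^{-t}b=\rho^{-t}f(t). \tag{4}$$
The pair $(A_0,b)$ is controllable, and all eigenvalues of $A_0$ lie outside the closed unit disc. In particular, $w\ne0$ and $\|A_0^{-t}\|$ decays exponentially.

Suppose that $y_{t+1}=A_0y_t+bu_t$ and that the input equals $u$ on $[t,t')$. Summing the geometric series gives
$$w^\top A_0^{-t'}y_{t'}-w^\top A_0^{-t}y_t=\big(g(t)-g(t')\big)u. \tag{5}$$
An input held between two zeros of $f$ therefore has no effect on $w^\top A_0^{-t}y_t$.

Call an extension *$f$-critical* if $f$ vanishes at all its nodes except possibly the last. If $f$ vanishes on $\mathcal T(H)$, appending one step gives $f$-critical extensions with arbitrarily large $\tau$. If $f$ also vanishes on the last class $C_k$, every prolongation is $f$-critical.

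**Proposition 2.** Let a nonzero sequence $f$ of order $d$ vanish on $\mathcal T(H)$.

(a) For each $n\ge\max\{d,h_1+2\}$ there is a controllable single-input plant of order $n$ with the following property. For all $\mathcal X,\mathcal U$ and every $K$ with $A_K$ nonsingular, $\mathcal F$ collapses along the $f$-critical extensions.

(b) There is a stabilizable single-input plant of order $d+1$ for which the same holds for every $h_1$, provided also that the last entry of $K$ is nonzero.

*Proof.* The series $\Phi(\zeta)=\sum_{j\ge0}f(j)\zeta^j$ converges near $0$ and is not identically zero. Choose $\rho$ in (4) so large that
$$\Phi(\zeta)\ne0\quad\text{for }0<|\zeta|<1/\rho. \tag{6}$$
Let $A=\operatorname{diag}(A_0,A_1)$, $B=(b,b_1)$ and $x=(y,z)$, with the following choices.

- In (a), $A_1$ is diagonal with $n-d$ distinct entries larger than $1$, none an eigenvalue of $A_0$, and $b_1$ is a vector of ones. The plant is controllable by the Hautus test.
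- In (b), $A_1=1/2$ and $b_1=0$.

In both cases $A$ and $A-I$ are invertible, and gains of the required kind exist by pole placement. Put $\tilde w=(w,0)$.

Let $H'$ be $f$-critical, and write $\tau=\tau(H')$ and $\varepsilon=\|A_0^{-\tau}\|$. The constants below do not depend on $H'$.

*Step 1: the tail confines one functional.* Summing (5) over the tail gives
$$w^\top y_0=w^\top A_0^{-\tau}y_\tau+g(\tau)u_{\tau-1}.$$
Since $\mathcal X$ and $\mathcal U$ are bounded, $|\tilde w^\top x|\le c_1\varepsilon$ on $\mathcal X_0^{(2)}(H')$. Every steady state satisfies $\tilde w^\top\bar x=-g(0)\bar u=0$. So (1) implies
$$|\tilde w^\top A_K^j(x-\bar x)|\le c_1\varepsilon\qquad\text{for all } j\ge0,\ (x,\bar x,\bar u)\in\mathcal O(H'). \tag{7}$$

*Step 2: the pair $(\tilde w^\top,A_K)$ is observable.* Let $e=(e_0,e_1)$ be a complex eigenvector of $A_K$ with eigenvalue $\alpha$, so that $0<|\alpha|<1$. With $\beta=Ke$ we have $(A-\alpha I)e=B\beta$.

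Suppose that $\beta=0$. Then $e$ is an eigenvector of $A$ for $\alpha$, which is impossible in (a). In (b) it forces $e_0=0$, and then $\beta\neq0$ because the last entry of $K$ is nonzero.

Hence $\beta\ne0$ and $e_0=\beta(A_0-\alpha I)^{-1}b$. Expanding the inverse and using $g(0)=0$, we get
$$\tilde w^\top e=\beta\sum_{j\ge0}\alpha^j\big(g(j)-g(j+1)\big)=\beta(1-\alpha^{-1})\,\Phi(\alpha/\rho).$$
This is nonzero by (6), so the Hautus test gives observability. With (7), it follows that $\|x-\bar x\|\le c_2\varepsilon$ on $\mathcal O(H')$.

*Step 3: the packet cannot compensate.* Let
$$V=\operatorname{span}\{(A-I)^{-1}B,\ B,\ AB,\dots,A^{h_1-1}B\}.$$
This subspace contains all steady states $\bar x$. It is proper: in (a) its dimension is at most $h_1+1<n$, and in (b) it lies in $\{z=0\}$. Choose a unit vector $\xi\perp V$. For any feasible solution from $x_0\in\mathcal F(H')$,
$$|\xi^\top A^{h_1}x_0|=|\xi^\top(x_{h_1}-\bar x)|\le c_2\varepsilon .$$
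Since $A$ is invertible, $\eta^\top=\xi^\top A^{h_1}$ is nonzero. ∎

Part (a) covers every LQR gain. For such a gain, with input weight $R>0$ and Riccati solution $P$, the matrix $A_K=(I+BR^{-1}B^\top P)^{-1}A$ is nonsingular.

### C. The least packet length

The two propositions leave no intermediate case.

**Theorem 1.** A grid $H$ is $n$-extendable if and only if $h_1\ge n-1$ or $\mathcal T(H)$ is $n$-determining. In particular, for $n\ge2$ and a fixed tail, the least packet length that makes the grid $n$-extendable is $1$ or $n-1$.

*Proof.* Sufficiency is Proposition 1. If both conditions fail, then $n\ge h_1+2$ and a nonzero sequence of order $d\le n$ vanishes on $\mathcal T(H)$. By Proposition 2(a), there are a controllable plant of order $n$ and a gain for which the intersection of all the sets $\mathcal F(H')$ lies in a hyperplane. ∎

## V. Number of sampling times

It remains to decide how simple a tail can be while its nodes are $n$-determining.

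### A. Sequences that vanish on a chain

**Lemma 1.** Let $C_1,\dots,C_k$ be a chain.

(a) If it does not cover $\mathbb Z$, a nonzero sequence of order at most $2^k$ vanishes on its union.

(b) If its moduli are pairwise coprime, every nonzero sequence of finite order that vanishes on its union has order at least $2^k$.

The product used for (a) is known from the study of covers [17], where it gives the theorem of Crittenden and Vanden Eynden [16]. The count in (b) is the usual argument for the minimum distance of a product of parity-check codes.

*Proof.* (a) The zero set of
$$f(t)=\prod_{j=1}^k\sin\frac{\pi(t-a_j)}{q_j} \tag{8}$$
is exactly $C_1\cup\dots\cup C_k$. Expanding the product gives a sum of at most $2^k$ exponentials.

(b) Write $f$ as in (R1), and let $\Gamma_j$ be the group of $q_j$-th roots of unity. For all integers $l$,
$$0=\sum_{\lambda\in\Lambda}\lambda^{a_j}P_\lambda(a_j+q_jl)\,(\lambda^{q_j})^l .$$
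By uniqueness in (R1), no base $\lambda^{q_j}$ occurs only once. So for every $\lambda\in\Lambda$ and every $j$ there is $\lambda'\in\Lambda\cap\lambda\Gamma_j$ with $\lambda'\ne\lambda$.

We show by induction that each coset of $\Gamma_1\cdots\Gamma_j$ that meets $\Lambda$ contains at least $2^j$ elements of $\Lambda$. This is clear for $j=0$. For $j\geq1$, take $\lambda\in\Lambda$ in the coset and $\lambda'$ as above. By coprimality, $\Gamma_j$ meets $\Gamma_1\cdots\Gamma_{j-1}$ only in $1$. Thus $\lambda$ and $\lambda'$ lie in different cosets of $\Gamma_1\cdots\Gamma_{j-1}$, and each of these contributes at least $2^{j-1}$ elements. Hence $|\Lambda|\ge2^k$. ∎

### B. The shortest covering chain

There is a classical covering system with the five moduli $2,3,4,6,12$. Condition (2) prevents a grid from using it directly, but a single step of length $8$ repairs this. For $h\equiv-1\pmod{12}$, define
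$$H_h=[1,\ h,\ h,\ h,\ 0,\ h,\ 0,\ 1,\ 0,\ 0,\ 0,\ h]. \tag{9}$$

**Lemma 2.** The chain of $H_h$ covers $\mathbb Z$. Every covering chain has at least six classes and a modulus of at least $12$.

The facts about small covering systems used below are classical (see [18]). We prove them for completeness.

*Proof.* The sub-intervals of $H_h$ with sampling times $2,3,4,6,12$ start at $0$, $2h$, $5h$, $9h$ and $15h+8$. Their classes are
$$2\mathbb Z,\quad 1+3\mathbb Z,\quad 3+4\mathbb Z,\quad 3+6\mathbb Z,\quad 5+12\mathbb Z .$$
Modulo $12$, the last four contain the odd residues $\{1,7\}$, $\{3,7,11\}$, $\{3,9\}$ and $\{5\}$. So the chain covers $\mathbb Z$.

Now take a minimal covering subfamily of any covering chain, and let $M$ be the least common multiple of its moduli. We use the following fact.

$(*)$ If $p^e>1$ is the exact power of a prime $p$ in $M$, then at least $p$ of the moduli are divisible by $p^e$.

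To see this, consider the classes whose modulus is not divisible by $p^e$. By minimality they miss some integer $t$. Their moduli divide $M/p$, so they miss all of $t+jM/p$ for $0\le j<p$. These $p$ integers are distinct modulo $p^e$, so they require $p$ different remaining classes.

*Largest modulus.* Suppose that all moduli are at most $11$. By $(*)$, none of $5,7,8,9,11$ divides $M$, so the moduli lie in $\{2,3,4,6\}$. Then $(*)$ also excludes the divisors $3$ and $4$. Only the modulus $2$ remains, and one such class does not cover $\mathbb Z$.

*Number of classes.* Suppose that the chain has at most five classes. If a prime $p\ge5$ divides $M$, then by $(*)$ the moduli are five distinct multiples of $5$, and their densities sum to less than one. Hence $M=2^a3^e$. Moreover $e\ge1$, since otherwise only one modulus would be divisible by $2^a$. By $(*)$, at least three moduli are divisible by $3^e$.

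Two classes with distinct moduli cover density at most $3/4$. Indeed, the moduli $2,3$ give $2/3$, and for any other pair the reciprocals sum to at most $3/4$. If $e\ge2$, the covered density is therefore at most $\frac19+\frac1{18}+\frac1{27}+\frac34<1$. So $e=1$.

Thus at most two moduli are powers of two, and the others have the form $3\cdot2^j$ with distinct $j\ge0$. Let $\delta\ge1/4$ be the density of the set missed by the classes of the first kind. By the Chinese remainder theorem, this set has relative density $\delta$ in each class modulo $3$. A class of modulus $3\cdot2^j$ lies in one class modulo $3$, where it has relative density $2^{-j}$.

Some class modulo $3$ contains no class with $j=0$ or $j=1$. Hence $\delta<\sum_{j\ge2}2^{-j}=1/2$. So there are exactly two powers of two and exactly three other moduli, one for each class modulo $3$. Each of the three satisfies $2^{-j}\ge\delta\ge1/4$. This forces $j=0,1,2$ and $\delta=1/4$, so the moduli are $2,3,4,6,12$.

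The subfamily is then the whole chain. By (2), its class modulo $12$ meets its class modulo $6$, and is therefore contained in it. This contradicts minimality. ∎

### C. Main result

For $s\ge2$, let $\kappa(s)$ be the least number of classes in a covering chain with all moduli at least $s$. Set $\kappa(s)=\infty$ if there is no such chain.

**Theorem 2.** Let $n\ge3$, $1\le h_1\le n-2$ and $s\ge2$. Consider the grids with packet length $h_1$ whose coarse sampling times are all at least $s$.

(a) The least number of coarse sampling times in such a grid that is $n$-extendable equals
$$\min\{\lfloor\log_2n\rfloor+1,\ \kappa(s)\}.$$

(b) For every such grid with fewer coarse sampling times, there is a controllable single-input plant of order $n$ for which $\mathcal F$ collapses along prolongations. This holds for all $\mathcal X,\mathcal U$ and every $K$ with $A_K$ nonsingular.

(c) We have $\kappa(2)=6$. In general, $\kappa(s)$ is finite if and only if some covering system has distinct moduli, all at least $s$. In particular, $\kappa(s)$ is finite for $s\le40$ and infinite for $s>616000$.

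*Proof.* Suppose that a grid has $k$ coarse sampling times, with $k$ below the stated minimum. Then $2^k\le n$, and its chain does not cover $\mathbb Z$. By Lemma 1(a), a nonzero $f$ of order at most $n$ vanishes on all its classes. Every prolongation is $f$-critical, so Proposition 2(a) gives (b) and the lower bound in (a).

For the upper bound we use one of two chains. The first is a covering chain with $\kappa(s)$ classes, when one exists. The second has $k=\lfloor\log_2n\rfloor+1$ distinct prime moduli, all at least $s$.

Realize the chosen chain by a tail with all $h_{q_j}\ge n-1$. By (R3), a sequence of order at most $n$ that vanishes at the nodes vanishes on every class. For the covering chain it is then zero. For the prime chain it is zero by Lemma 1(b), since $2^k>n$. The nodes are therefore $n$-determining, and Theorem 1 completes (a).

Lemma 2 gives $\kappa(2)=6$. Every covering chain is a covering system with distinct moduli. Conversely, sort such a system by modulus, and suppose that consecutive classes $C,C'$ with moduli $q<q'$ are disjoint. Then $\gcd(q,q')>1$, so $q+1<q'$. Pick $t\in C'$ and insert the class $t+(q+1)\mathbb Z$ between them. It meets $C'$ at $t$, and it meets $C$ because $\gcd(q,q+1)=1$. Doing this for all disjoint consecutive pairs gives a covering chain with the same least modulus. The last assertion follows from (C1) and (C2). ∎

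We record the consequences for unrestricted sampling times.

**Corollary 1.**

(a) For every $n$, the grid (9) with $h=12\lceil n/12\rceil-1$ is $n$-extendable. It has packet length $1$ and $5h+2$ steps.

(b) An $n$-extendable grid has $h_1\ge n-1$ if it has at most five coarse sampling times and $n\ge32$. The same holds if $\mathcal H\le11$ and $n\ge1024$.

*Proof.* In (a), the five classes displayed in the proof of Lemma 2 cover $\mathbb Z$, and each has $h+1\ge n$ consecutive terms among the nodes. Apply (R3) and Theorem 1. In (b), the chain does not cover $\mathbb Z$ by Lemma 2, and it has $k\le5$ or $k\le10$ classes respectively. Apply Lemma 1(a) and Theorem 1. ∎

For stabilizable plants, which is the class considered in [1], the contrast is stronger. The grid in (a) still works, by Proposition 1(a). For any tail with at most five coarse sampling times, Proposition 2(b) gives a plant with at most $33$ states and a gain for which no packet length prevents collapse.

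### D. Other terminal constraints

A different terminal constraint cannot remove the linear growth of $h_1$. Let $\mathcal G(H)$ be the set of states from which some $\mathcal U$-valued input, constant on each step of $H$, keeps the state in $\mathcal X$ at the end points of all steps. This set contains the feasible set of every MPC on the grid $H$ that enforces these constraints.

**Theorem 3.** Suppose that the chain of $H$ has $k$ classes and does not cover $\mathbb Z$, as is always the case for $k\le5$. Let $M$ be the least common multiple of its moduli. For every $\rho>1$ there is a controllable single-input plant with spectral radius $\rho$ and order at most
$$\min\{2^k(h_1+1),\ h_1+2M\}$$
for which $\mathcal G$ collapses along prolongations.

*Proof.* Place the unit steps on $[-h_1,0]$. We give two nonzero sequences that vanish on the chain and on $\{-h_1,\dots,-1\}$.

The first is (8) multiplied by $\prod_{j=1}^{h_1}(t+j)$. Its order is at most $2^k(h_1+1)$.

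For the second, choose a class $r+M\mathbb Z$ that the chain misses. Multiply its indicator by $\prod(t-j)$, where $j$ runs over the elements of this class in $[-h_1,-1]$. The order is at most $M(\lceil h_1/M\rceil+1)\le h_1+2M$.

In both cases $\Lambda$ lies on the unit circle, so (4) applies for every $\rho>1$. Take the plant $(A_0,b)$ built from the sequence of smaller order. Summing (5) over all steps of a prolongation with last node $\tau$ gives
$$w^\top A_0^{h_1}y_{-h_1}=w^\top A_0^{-\tau}y_\tau .$$
The left side is a fixed nonzero functional of the initial state. The right side decays exponentially in $\tau$, because $y_\tau\in\mathcal X$. ∎

## VI. Examples

### A. The grid used in [1]

The experiments in [1] use $H=[5,4,3,2]$, whose nodes are
$$0,\ 2,\ 4,\ 6,\ 8,\ 11,\ 14,\ 17,\ 21,\ 25 .$$
None is congruent to $5$ modulo $7$, and the indicator of that class has order $7$. By Theorem 1, this grid is $n$-extendable exactly for $n\le6$. This range includes the four-state cart-pole of [1].

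The proof of Theorem 2 shows that $[1,3,3,0,3]$ is also $4$-extendable. It spans $31$ periods with $10$ steps and sends one input, while $[5,4,3,2]$ spans $30$ periods with $14$ steps and sends five. This comparison concerns extendability only.

For an explicit collapse, note that no prolongation of $[5,4,3,2]$ has a node congruent to $7$ modulo $8$. Index the unit vectors of $\mathbb R^8$ modulo $8$ and take
$$Ae_j=\rho\,e_{j+1},\qquad B=e_0 .$$
This is (4) with $v=e_1$ and $f$ the indicator of $7+8\mathbb Z$. Here $\Phi(\zeta)=\zeta^7/(1-\zeta^8)$, so (6) holds for every $\rho>1$. Hence $\mathcal F$ collapses along prolongations for every $\rho>1$ and every LQR gain.

If $\mathcal X=[-1,1]^8$, then (5) gives
$$|(\rho e_0-e_1)^\top x|\le(1+\rho)\,\rho^{-\tau(H')}\quad\text{on }\mathcal X_0^{(2)}(H').$$
For $\rho=1.2$, the original grid already makes this set more than $95$ times thinner than $\mathcal X$ in that direction.

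### B. Grids with equal sub-intervals

Adding sampling times in the most regular way does not prevent collapse.

**Proposition 3.** Fix $h,h_1\ge1$. There is a controllable single-input plant for which $\mathcal F$ collapses along the grids $[h_1,h,h,\dots,h]$ as $\mathcal H\to\infty$, for every $K$ with $A_K$ nonsingular.

*Proof.* The nodes are $t=h\big(\binom i2-1\big)+ji$ with $i\ge2$ and $0\le j\le h$. They satisfy
$$8h(t+2h)=(2hi+2j-h)^2+m_j,\qquad m_j=8h^2-(2j-h)^2>0 .$$
By Dirichlet's theorem there is a prime $p\equiv-1$ modulo $8\prod_jm_j$. By quadratic reciprocity and its supplements, every prime factor of every $m_j$ is a nonzero square modulo $p$, while $-1$ is not a square. So $-m_j$ is not a square modulo $p$, and no node is congruent to $-2h$.

Let $f$ be the indicator of $-2h+p\mathbb Z$. All the grids are $f$-critical extensions of $[h_1,h]$, so Proposition 2(a) applies. ∎

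### C. Nearby plants

The plants above are exactly resonant with the grid, but a thin feasible set does not require exact resonance. Fix $H'$, $\mathcal X$ and $\mathcal U$. The conditions defining $\mathcal F(H')$ are closed, and all their states and inputs, including the steady states, lie in $\mathcal X$ and $\mathcal U$. By compactness, $\mathcal F(H')$ is upper semicontinuous in $(A,B,K)$. So if it lies in an open slab, the same is true for all nearby plants and gains, and for all further extensions of $H'$.

## VII. Conclusions

For the controller of [1], keeping a feasible neighborhood under every extension of the tail, for all controllable plants with at most $n\ge3$ states and all stabilizing gains, requires a packet length of either $1$ or $n-1$. Length $1$ is attainable at every order with six coarse sampling times, the largest being $12$. Neither number can be reduced. When all coarse sampling times exceed $616000$, exactly $\lfloor\log_2n\rfloor+1$ of them are needed.

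These are worst-case statements about feasibility, and they make no claim about convergence or cost. They concern tails with piecewise constant inputs and hard state constraints, as in [1]. Tails predicted under a stabilizing feedback, or with softened constraints, fall outside their scope. It remains open how large the retained neighborhood can be made for a given number of steps.
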